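# Coupled conditional particle filters: when more particles help and when they hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward sampling and ancestor sampling implement the same conditional particle filter kernel, but index coupling turns them into two different couplings of it. We ask whether adding particles always makes these couplings faster. For strongly mixing models with $T$ time steps and $N$ particles, we determine the order of both coupling times for all sufficiently large $N$. The lower bounds cover, in particular, non-degenerate potentials with distinct particles moved independently. With backward sampling the mean coupling time is of order $1+T/N^{1/3}$. With ancestor sampling it is exponential in $T/\sqrt N$, and so exponential in the time horizon for every large fixed $N$. Yet in weakly informative models, ancestor sampling with few particles couples in linear time. Adding particles can therefore turn a linear coupling time into an exponential one.

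## 1. Introduction

The conditional particle filter of Andrieu, Doucet and Holenstein (2010) is a Markov chain Monte Carlo kernel for hidden Markov model smoothing. It is usually run with backward sampling (Whiteley, 2010) or ancestor sampling (Lindsten, Jordan and Schön, 2014). For the models considered here, both give the same kernel, the conditional backward sampling particle filter (CBPF).

Chopin and Singh (2015) coupled two conditional particle filters by maximally coupling their resampling indices. Jacob, Lindsten and Schön (2020) combined this with the debiasing scheme of Glynn and Rhee (2014). The resulting smoothing estimators are unbiased, and their cost is governed by the coupling time.

Index coupling gives two couplings of the CBPF. The ancestor sampling coupling (AS) is due to Jacob et al. (2020), who proved geometric tails for its coupling time, with unspecified dependence on $T$ and $N$. The backward sampling coupling (BS) is due to Lee, Singh and Vihola (2020). They proved that BS couples in $O(T)$ iterations once $N$ is large enough, because the boundary of the initial segment on which the trajectories agree drifts to the right. The boundary speed that their comparison process can deliver is only logarithmic in $N$. On the basis of simulations, they suggested that linear growth in $T$ is sharp for BS, and that AS can be superlinear.

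Karjalainen, Lee, Singh and Vihola (2024) later showed that the CBPF itself mixes in $O(\log T)$ iterations for large $N$. They use a different coupling, which costs $O(N^2)$ per time step. For the $O(N)$ index couplings, the bounds above are the best that we know of, and we know of no lower bounds beyond those implied by the mixing time.

All of these works treat more particles as the remedy for slow coupling. We ask whether that is right, and what an extra particle buys. The answers for the two couplings are very different.

For BS, the boundary moves at speed $N^{1/3}$. We improve the upper bound of Lee et al. (2020) to $O(1+T/N^{1/3})$ (Theorem 3), and show that this is sharp in both $T$ and $N$ (Theorem 4).

For AS, the coupling time is exponential in $T/\sqrt N$ for all large $N$ (Theorem 5). This holds in every strongly mixing model satisfying a non-degeneracy condition on the moves. Some of these models have linear coupling time when $N$ is small (Theorem 6), so more particles can be exponentially harmful.

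The exponents have a short explanation. If $U$ particles are uncoupled, the total weights of the two filters differ by about $\sqrt U$, and resampling uncouples about that many more. Hence $U$ is of order $t^2$ at distance $t$ past the boundary. Backward sampling first picks an uncoupled particle when $\sum_{s\le t}s^2/N$ is of order one, that is, at $t\approx N^{1/3}$. Ancestor sampling has to follow two genealogical lines until they merge, which takes about $N$ steps. Coupled particles survive only about $\sqrt N$ steps past the boundary, so the lines typically merge far behind it.

Several ingredients come from earlier work. The coupling boundary, the case distinction in the backward pass, and the weighting of coupled particles by future potentials are from Lee et al. (2020). The telescoping in Lemma 16 is the standard one for particle filters (Del Moral, 2004). Sen, Thiery and Jasra (2018) observed numerically that index-coupled particles die out exponentially fast. The time scale $N$ for particle genealogies is well known (Koskela, Jenkins, Johansen and Spanò, 2020). We also use the block construction of Durrett (1995), and size-biasing as in Lyons, Pemantle and Peres (1995).

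## 2. Notation and preliminaries

Let $\mathsf X$ be a standard Borel space with an atomless probability measure $\lambda$. All densities are with respect to $\lambda$. We write $a{:}b$ for $a,\dots,b$, and $\nu(f)=\int f\,\mathrm d\nu$. The target is
$$\pi_T(x_{1:T})\propto M_1(x_1)G_1(x_1)\prod_{t=2}^T M_t(x_{t-1},x_t)G_t(x_t),$$
where $M_1$ is a probability density and the other $M_t$ are transition densities.

**Assumption 1** (Strong mixing). There is $\epsilon\in(0,1)$ such that $\epsilon\le M_t\le\epsilon^{-1}$ and $\epsilon\le G_t\le1$ for all $t$.

Assumption 1 is in force throughout, and we set $r=1-\epsilon^3$. The positive constants $c$, $C$ and $N_0$ may change between occurrences. They depend only on $\epsilon$, and on $v$ when Assumption 2 below is used. They never depend on $T$, $N$ or the reference trajectories.

For positive weight vectors $\omega,\tilde\omega$ with normalisations $w,\tilde w$, let $\mathrm{CRes}(\omega,\tilde\omega)$ be a maximal coupling of $w$ and $\tilde w$. Thus $(I,\tilde I)\sim\mathrm{CRes}(\omega,\tilde\omega)$ satisfies $\mathbb P(I=\tilde I=k)=w^{(k)}\wedge\tilde w^{(k)}$.

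For two trajectories, define the coupling boundary and the last agreement time by
$$\kappa(s,\tilde s)=\max\{t:s_{1:t}=\tilde s_{1:t}\},\qquad \sigma(s,\tilde s)=\max\{t:s_t=\tilde s_t\},$$
with $\max\emptyset=0$.

## 3. Coupled conditional particle filters

Let $\mathbf M_t(x,\tilde x;\cdot)$ be a coupling of $M_t(x,\cdot)$ and $M_t(\tilde x,\cdot)$ whose two components are equal when $x=\tilde x$. Write
$$\omega_t^{(i)}=G_t(X_t^{(i)}),\qquad b_t^{(i)}(y)=\omega_t^{(i)}M_{t+1}(X_t^{(i)},y),$$
and use tildes for the second filter. All draws below use fresh randomness.

**Algorithm 1** (BS and AS, with references $x^*_{1:T},\tilde x^*_{1:T}$ and $N\ge2$).

1. Set $(X_t^{(1)},\tilde X_t^{(1)})=(x_t^*,\tilde x_t^*)$ for all $t$. Draw $X_1^{(i)}=\tilde X_1^{(i)}\sim M_1$ for $i=2{:}N$.
2. For $t=2{:}T$ and $i=2{:}N$, draw $(I_t^{(i)},\tilde I_t^{(i)})\sim\mathrm{CRes}(\omega_{t-1},\tilde\omega_{t-1})$ and then
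$$(X_t^{(i)},\tilde X_t^{(i)})\sim\mathbf M_t\big(X_{t-1}^{(I_t^{(i)})},\tilde X_{t-1}^{(\tilde I_t^{(i)})};\cdot\big).$$
For AS, also draw $(I_t^{(1)},\tilde I_t^{(1)})\sim\mathrm{CRes}\big(b_{t-1}(x_t^*),\tilde b_{t-1}(\tilde x_t^*)\big)$.
3. Draw $(J_T,\tilde J_T)\sim\mathrm{CRes}(\omega_T,\tilde\omega_T)$.
4. For $t=T-1,\dots,1$:
   - for BS, draw $(J_t,\tilde J_t)\sim\mathrm{CRes}\big(b_t(X_{t+1}^{(J_{t+1})}),\tilde b_t(\tilde X_{t+1}^{(\tilde J_{t+1})})\big)$;
   - for AS, set $(J_t,\tilde J_t)=(I_{t+1}^{(J_{t+1})},\tilde I_{t+1}^{(\tilde J_{t+1})})$.
5. Output $(X_t^{(J_t)})_{t\le T}$ and $(\tilde X_t^{(\tilde J_t)})_{t\le T}$.

Iterating from $(S_0,\tilde S_0)$ gives a Markov chain $(S_k,\tilde S_k)$. The coupling time $\inf\{k\ge1:S_k=\tilde S_k\}$ is denoted by $\tau_{\rm BS}$ or $\tau_{\rm AS}$. Equal references give equal outputs. Every weight vector passed to CRes has normalised entries in
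$$[\epsilon^3/N,\ \epsilon^{-3}/N].\tag{1}$$

Our upper bounds hold for any $\mathbf M_t$. The lower bounds need the following condition.

**Assumption 2** (Separating moves). There is $v>0$ such that for all $t\ge2$ and $x\ne\tilde x$, the pair $(Y,\tilde Y)\sim\mathbf M_t(x,\tilde x;\cdot)$ satisfies
$$\mathbb P(Y=\tilde Y)=0\qquad\text{and}\qquad\operatorname{var}\big(G_t(Y)-G_t(\tilde Y)\big)\ge v.$$

If distinct parents are moved independently, this holds with $v=2\epsilon\inf_t\operatorname{var}_\lambda(G_t)$, provided that this number is positive. Independent moves are used in the "independent index coupling" of Karjalainen et al. (2024) and in the supplementary experiments of Lee et al. (2020).

### 3.1. Convergence with backward sampling

**Theorem 3.** *Suppose Assumption 1 holds. There is $u_0=u_0(\epsilon)>0$ such that for all $N\ge2$, $T\ge1$, $n\ge1$, $u\in(0,u_0]$ and all initial trajectories,*
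$$\mathbb P(\tau_{\rm BS}>n)\le e^{uT}\Big(\frac{C}{Nu^3}\Big)^n .$$
*In particular, $\mathbb P(\tau_{\rm BS}>n)\le\exp(CT/N^{1/3})\,2^{-n}$ for $N\ge N_0$.*

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $N\ge N_0$, and the initial trajectories differ at every time. Then $\mathbb P(\tau_{\rm BS}\ge cT/N^{1/3})\ge1/2$. Consequently,*
$$c\Big(1+\frac T{N^{1/3}}\Big)\le\mathbb E[\tau_{\rm BS}]\le C\Big(1+\frac T{N^{1/3}}\Big).$$

Both theorems are proved in Section 6.

### 3.2. Convergence with ancestor sampling

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, $N\ge N_0$, and the initial trajectories differ at every time. Then for all $n,T\ge1$,*
$$\mathbb P(\tau_{\rm AS}\le n)\le Cn\,e^{-cT/\sqrt N},\qquad\text{and}\qquad c\,e^{cT/\sqrt N}\le\mathbb E[\tau_{\rm AS}]\le e^{CT/\sqrt N}.$$

The proof gives more: the first bound also applies to the first iteration at which the two *final states* agree.

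**Theorem 6.** *For every $N_*\ge2$ there is $\epsilon_*<1$ with the following property. If Assumption 1 holds with $\epsilon\ge\epsilon_*$, then $\mathbb E[\tau_{\rm AS}]\le3T$ for all $N\in\{2{:}N_*\}$, all $T$ and all initial trajectories.*

These are proved in Section 7 and Appendix B.

**Corollary 7.** *For every $N_*\ge2$ there is a time-homogeneous model in which $\mathbb E[\tau_{\rm AS}]\le3T$ for $2\le N\le N_*$, while $\mathbb E[\tau_{\rm AS}]$ grows exponentially in $T$ for every sufficiently large fixed $N$, from initial trajectories that differ at every time.*

*Proof.* Take $\mathsf X=[0,1]$, $\epsilon=\epsilon_*$ and $G_t(x)=\epsilon+(1-\epsilon)x$. Use any homogeneous transition density satisfying Assumption 1, with independent moves. Theorems 5 and 6 both apply. ∎

**Remark 8.** The lower bounds are properties of the couplings, since the underlying kernel mixes in $O(\log T)$ iterations for large $N$. They do not cover moves that can merge distinct particles. Nor do they cover pure common random numbers, which Jacob et al. (2020) use and for which the variance in Assumption 2 typically vanishes as $\tilde x\to x$. They do cover any non-merging coupling that makes an independent move with a fixed positive probability, when $\inf_t\operatorname{var}_\lambda(G_t)>0$. We do not locate the transition between Theorems 5 and 6.

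## 4. Unbiased estimators

The unbiased estimator of Lee et al. (2020, Algorithm 4) starts from two independent trajectories whose coordinates have densities. These almost surely differ at every time, so Theorems 4 and 5 apply. With bounded burn-in, the expected cost of the estimator is of order $NT\,\mathbb E[\tau]$.

**Corollary 9.** *Under Assumptions 1 and 2, for $N\ge N_0$, the expected cost with BS is of order $NT+N^{2/3}T^2$. Its minimum over $N\ge N_0$ is of order $T^2$, and is attained at a value of $N$ that stays bounded as $T\to\infty$. With AS, the minimum over $N\ge N_0$ is of order $T^3$.*

*Proof.* The claims for BS follow from Theorem 4. For AS, put $x=T/\sqrt N$. By Theorem 5 the cost is at least $cT^3x^{-2}e^{cx}\ge cT^3$, and $N=N_0T^2$ attains this order. ∎

## 5. The number of coupled particles

This section concerns one forward pass with fixed references, and applies to both BS and AS. Let $\mathcal F_t$ be generated by the states and ancestor indices up to time $t$, with $\mathcal F_0$ trivial. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_t$. Define
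$$\mathcal C_t=\{i:X_t^{(i)}=\tilde X_t^{(i)}\},\qquad U_t=N-|\mathcal C_t|,\qquad \chi_t=\mathbb I\{1\in\mathcal C_t\},$$
$$\mathcal K_{t+1}=\{i\ge2:I_{t+1}^{(i)}=\tilde I_{t+1}^{(i)}\in\mathcal C_t\}\subset\mathcal C_{t+1},$$
and $U_0=0$.

Pairs with different labels are conditionally independent, and $\lambda$ is atomless. So almost surely $X_t^{(i)}\ne\tilde X_t^{(j)}$ whenever $i\neq j$. This has two consequences.

- The outputs agree at time $t$ if and only if $J_t=\tilde J_t\in\mathcal C_t$.
- Every $i\ge2$ outside $\mathcal K_{t+1}$ has two distinct parent states. Under Assumption 2, therefore, $\mathcal C_{t+1}\setminus\{1\}=\mathcal K_{t+1}$.

Let $\xi_t=\sum_i\delta_{X_t^{(i)}}$, and let $\xi_t^{\mathcal C}$ be the same sum over $i\in\mathcal C_t$. Set
$$W_t=\xi_t(G_t),\qquad D_t=|W_t-\tilde W_t|\le U_t,\qquad\theta_t=\frac{W_t}{W_t\vee\tilde W_t},\qquad \tilde\theta_t=\frac{\tilde W_t}{W_t\vee\tilde W_t}.$$
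For $k\in\mathcal C_t$ and $i\ge2$ we have $\mathbb P_t(I_{t+1}^{(i)}=\tilde I_{t+1}^{(i)}=k)=\omega_t^{(k)}/(W_t\vee\tilde W_t)$. Hence
$$\frac{\epsilon|\mathcal C_t|}N\le\mathbb P_t(i\in\mathcal K_{t+1})\le\frac{|\mathcal C_t|}{\epsilon N},\qquad \mathbb P_t(i\notin\mathcal K_{t+1})\ge\frac{\epsilon U_t}N.\tag{2}$$

Counting coupled particles directly would lose a constant factor at every step. To avoid this, we weight them by their expected future contribution. Put $Q_{t+1}f=G_t\,M_{t+1}f$, $h_T=G_T$ and $h_t=Q_{t+1}h_{t+1}/\lambda(h_{t+1})$. Then $\epsilon^2\le h_t\le\epsilon^{-1}$. Define
$$\rho_t=\frac{\xi^{\mathcal C}_t(h_t)}{\xi_t(h_t)},\qquad\tilde\rho_t=\frac{\xi^{\mathcal C}_t(h_t)}{\tilde\xi_t(h_t)},\qquad\bar\rho_t=\frac{\rho_t+\tilde\rho_t}2,$$
$$z_t=\frac{\theta_t\rho_t+\tilde\theta_t\tilde\rho_t}2,\qquad V_t=N(1-z_t).$$
Since $(1-\theta_t)+(1-\tilde\theta_t)=D_t/(W_t\vee\tilde W_t)$, the bounds on $h_t$ and $G_t$ give
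$$\frac{c|\mathcal C_t|}N\le z_t\le\frac{C|\mathcal C_t|}N,\qquad cU_t\le N(1-\bar\rho_t)\le V_t\le CU_t,\tag{3}$$
$$\frac{c\,|\mathcal C_t|D_t}N\le N(\bar\rho_t-z_t)\le CD_t.\tag{4}$$

Apply Lemma 15 given $\mathcal F_t$, with $B_i=h_{t+1}(X_{t+1}^{(i)})$, $A_1=B_1\chi_{t+1}$, and $A_i=B_i\mathbb I\{i\in\mathcal K_{t+1}\}$ for $i\ge2$. The ratio of the means is
$$\frac{\mathbb E_tA_2}{\mathbb E_tB_2}=\frac{\xi_t^{\mathcal C}(Q_{t+1}h_{t+1})/(W_t\vee\tilde W_t)}{\xi_t(Q_{t+1}h_{t+1})/W_t}=\theta_t\rho_t .$$
The ratio of the sums is at most $\rho_{t+1}$, with equality under Assumption 2. Averaging over the two filters gives, in general,
$$\mathbb E_t[\bar\rho_{t+1}]\ge z_t-C/N.\tag{5}$$
Under Assumption 2, using also the concavity of $q(1-q)$, the variable $H=N(z_t-\bar\rho_{t+1})$ satisfies
$$|\mathbb E_tH|\le C(z_t+\chi_{t+1}),\qquad\mathbb E_tH^2\le C(z_tV_t+z_t+\chi_{t+1}).\tag{6}$$

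**Lemma 10.** *If the references have coupling boundary $\kappa$, then $\mathbb E[U_t]\le C(t-\kappa)_+^2$.*

*Proof.* We have $U_t=0$ for $t\le\kappa$, and $U_{\kappa+1}=1$. Let $y_t=1+\max_{s\le t}N\,\mathbb E[1-\bar\rho_s]$. By (3), $\mathbb EU_s\le Cy_t$ for $s\le t$.

We bound $\mathbb ED_t$ by Lemma 16. In its notation, $e_s(g_s)-\tilde e_s(g_s)$ consists of a reference term bounded by 4 and a centred sum with conditional variance at most $4\,\mathbb E_{s-1}U_s$. Its mean absolute value is therefore at most $C\sqrt{y_t}$. Also, $\tilde e_s(g_s)$ and $\tilde e_s(k_s)$ have second moments at most $CN$, and $\mathbb E[(U_s/N)^2]\le\mathbb EU_s/N$. By Cauchy–Schwarz, the remaining terms are at most $C\sqrt{y_t}$ as well. Hence $\mathbb ED_t\le C\sqrt{y_t}$.

Now (4) and (5) give $y_{t+1}\le y_t+C\sqrt{y_t}$, so $\sqrt{y_{t+1}}\le\sqrt{y_t}+C$. Since $y_{\kappa+1}\le C$, the claim follows. ∎

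The next lemma shows that this quadratic growth does occur.

**Lemma 11.** *Suppose Assumption 2 holds.*

*(i) For every $y>0$ there is $p(y)>0$ such that, for $N$ large enough depending on $y$ and $\epsilon$, we have $\mathbb P_t(V_{t+1}\ge y)\ge p(y)$ on $\{U_t\ge1\}$.*

*(ii) There are constants $\alpha>0$ and $V_*\ge4$ such that on $\{V_t\ge V_*\}$,*
$$\sqrt{V_{t+1}}\ge\sqrt{V_t}+\alpha z_t-\frac{C\chi_{t+1}}{\sqrt N}+\zeta_{t+1},$$
*where $\zeta_{t+1}$ is $\mathcal F_{t+1}$-measurable, $\mathbb E_t\zeta_{t+1}=0$ and $\mathbb E_t\zeta_{t+1}^2\le C$.*

*Proof.* (i) By (2), $U_{t+1}$ conditionally dominates $\mathrm{Binom}(N-1,\epsilon/N)$, which converges to a Poisson law. Now use (3).

(ii) Write $V=V_t$, $z=z_t$ and $\chi=\chi_{t+1}$. Let
$$\Gamma=c_0\frac{|\mathcal K_{t+1}|}N\big(D_{t+1}\wedge\sqrt V\big),\qquad V'=V+H+\Gamma=N(1-\bar\rho_{t+1})+\Gamma,$$
where $c_0\le1$ is the lower constant in (4). Then $0\le V'\le V_{t+1}$. By (2) and (3), $\mathbb E_t\Gamma^2\le CzV$.

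We claim that $\mathbb E_t\Gamma\ge cz\sqrt V$ if $V_*$ is large. This is trivial if $z=0$. Otherwise, exchangeability, (2) and (3) give
$$\mathbb E_t\Gamma\ge cz\,\mathbb E_t\big[D_{t+1}\wedge\sqrt V\,\big|\,2\in\mathcal K_{t+1}\big].$$
Under this conditioning, the number $n$ of labels in $\{3{:}N\}\setminus\mathcal K_{t+1}$ is binomial with mean at least $cV$. So $n$ exceeds half its mean with probability at least $1/2$.

Given all the ancestor indices, $W_{t+1}-\tilde W_{t+1}$ is a constant plus $n$ independent terms. Each term is bounded by one and has variance at least $v$. By the Berry–Esseen theorem, $D_{t+1}\ge c\sqrt n$ with conditional probability at least $1/2$ once $n$ is large. This proves the claim.

Together with (6), we now have
$$\mathbb E_t[V'-V]\ge cz\sqrt V-C(z+\chi),\qquad\mathbb E_t[(V'-V)^2]\le C(z+\chi)V.$$
Since $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$,
$$\mathbb E_t\sqrt{V'}\ge\sqrt V+cz-C(z+\chi)/\sqrt V.$$
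For large $V_*$, the term $Cz/\sqrt V$ is absorbed into $cz$. So is $C\chi/\sqrt V$ when $z\ge1/2$. When $z<1/2$, we have $V>N/2$, and that term is at most $C\chi/\sqrt N$.

Take $\zeta_{t+1}=\sqrt{V'}-\mathbb E_t\sqrt{V'}$. Its conditional second moment is at most $\mathbb E_t[(V'-V)^2]/V\le C$. ∎

**Lemma 12.** *Suppose Assumption 2 holds and $N\ge N_0$. There is a constant $\gamma>0$ such that, if the references have last agreement time $\sigma$, then*
$$\mathbb E|\mathcal C_t|\le CN\,e^{-\gamma(t-\sigma)/\sqrt N}\qquad\text{for } t>\sigma.$$

*Proof.* Let $f_t=\sqrt N-\sqrt{V_t\vee V_*}$. For $N\ge4V_*$ we have $\sqrt N z_t/2\le f_t\le\sqrt Nz_t$.

For $t>\sigma$ we have $U_t\ge1$ and $\chi_{t+1}=0$. If $V_t\ge V_*$, Lemma 11(ii) gives $\mathbb E_tf_{t+1}\le f_t-\alpha z_t$. If $V_t<V_*$, then $f_{t+1}\le f_t$, and Lemma 11(i) gives $\mathbb E_tf_{t+1}\le f_t-p(4V_*)\sqrt{V_*}$.

In both cases $\mathbb E_tf_{t+1}\le f_t-\gamma z_t\le(1-\gamma/\sqrt N)f_t$. Iterate from time $\sigma+1$ and use (3). ∎

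## 6. Coupling time with backward sampling

*Proof of Theorem 3.* Let $\kappa<T$ and $\kappa'$ be the coupling boundaries of the references and of the outputs. Let $E_t=\{J_t=\tilde J_t\in\mathcal C_t\}$ and $\beta_t=\mathbb P(E_t^c)$.

Condition on the forward pass and on the backward indices after time $t$. On $E_{t+1}$, the two backward weight vectors agree on $\mathcal C_t$, so $E_t^c$ has conditional probability at most $\epsilon^{-3}U_t/N$. The same bound holds for $E_T^c$. Off $E_{t+1}$, (1) shows that $E_t$ has conditional probability at least $\epsilon^3(1-U_t/N)$. Therefore, with $\beta_{T+1}=0$,
$$\beta_t\le r\beta_{t+1}+C\,\mathbb E[U_t]/N.$$
By Lemma 10,
$$\beta_t\le\frac CN\sum_{s\ge t}r^{s-t}(s-\kappa)_+^2\le\frac CN\begin{cases}(t-\kappa)^2,&t>\kappa,\\ r^{\kappa-t},&t\le\kappa.\end{cases}$$

Let $u_0=1\wedge\frac12\log(1/r)$. Since $\kappa'=t-1<T$ implies $E_t^c$, for $u\le u_0$ we get
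$$\mathbb E\big[e^{-u\kappa'}\mathbb I\{\kappa'<T\}\big]\le\sum_{t=1}^T\beta_te^{-u(t-1)}\le\frac C{Nu^3}\,e^{-u\kappa}.$$
Iterating $n$ times and applying Markov's inequality gives the first bound. For the second, take $u=(2C/N)^{1/3}$. ∎

For the lower bound it is not enough to follow the first disagreement, because an isolated disagreement may die out. We follow blocks with many disagreements instead.

Given $m$ and $K$, let $L=\lceil KN^{1/3}\rceil$, and call $\{jL+1,\dots,(j+1)L\}$ *block $j$*, for $j\ge0$. A block is *occupied* for a pair of trajectories if they differ at $m$ or more of its times.

**Lemma 13.** *Suppose Assumption 2 holds, and let $\delta>0$. There are $m$, $K$ and $N_1$, depending only on $\delta,\epsilon,v$, such that the following holds for $N\ge N_1$. Let $\mathcal J$ be a set of blocks occupied for the references, whose labels are at least 4 apart and satisfy $(j+4)L\le T$. Say that $j$ fails if block $j+2$ or block $j+3$ is unoccupied for the outputs of BS. Then*
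$$\mathbb P(\text{every }j\in\mathcal J\text{ fails})\le\delta^{|\mathcal J|}.$$

*Proof.* We choose, in this order, a level $y\ge2\sqrt{V_*}$, then $m$, $K$ and $N_1$. Put $a=\alpha/8$, and let
$$F_j=\{V_t\ge a^2L^2\text{ for all }t\text{ in blocks }j+2\text{ and }j+3\}\in\mathcal F_{(j+4)L}.$$

*Forward pass.* We show that $\mathbb P_{jL}(F_j^c)\le\delta/2$ for $j\in\mathcal J$. Let $\eta$ be the first time $t>jL$ with $V_t\ge y^2$. There are $m$ deterministic times in block $j$ at which $U_t\ge1$. So Lemma 11(i) gives
$$\mathbb P_{jL}\big(\eta>(j+1)L+1\big)\le(1-p(y^2))^m.\tag{7}$$

Set $\zeta_{t+1}=0$ where Lemma 11(ii) does not define it, and let $Z_n=\sum_{t=\eta+1}^{\eta+n}\zeta_t$. Kolmogorov's inequality on dyadic ranges gives, on $\{\eta\le T\}$,
$$\mathbb P\big(|Z_n|>y/2+an\text{ for some }n\,\big|\,\mathcal F_\eta\big)\le\sum_{k\ge0}\frac{C2^{k+1}}{(y/2+a2^k)^2}\le\frac Cy.\tag{8}$$
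Choose $y$, and then $m$, so that (8) and (7) are each at most $\delta/4$.

Outside these two events, we claim that
$$\sqrt{V_{\eta+n}}\ge y/2+an\qquad\text{whenever }\eta+n\le(j+4)L.$$
This holds for $n=0$. If it holds at all earlier times, then Lemma 11(ii) applies at those times. For large $N$, its drift term is at least $2a$ when $V_t\le N/2$, and at least $-1$ always. There are two cases.

- If $V_t\le N/2$ for all $\eta\le t<\eta+n$, summing from $\eta$ gives $\sqrt{V_{\eta+n}}\ge y+2an-(y/2+an)$, as required.
- Otherwise, summing from a time with $V_t>N/2$ gives $\sqrt{V_{\eta+n}}\ge\sqrt{N/2}-4L-2(y/2+4aL)$. This exceeds $y/2+4aL$ for large $N$, because $L=O(N^{1/3})$.

The claim follows by induction. Every $t$ in blocks $j+2$ and $j+3$ has $t-\eta\ge L$, so $F_j$ holds.

*Backward pass.* Given $\mathcal F_T$ and the backward indices after time $t$, (1) shows that $J_t\notin\mathcal C_t$ with probability at least $\epsilon^3U_t/N$. In that case the outputs differ at $t$.

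Condition on $\mathcal F_T$ and on the backward indices after time $(j+4)L$. On $F_j$, the number of disagreements in each of the two blocks dominates $\mathrm{Binom}(L,cL^2/N)$, by (3). This law has mean at least $cK^3$. For large $K$, the conditional probability that $j$ fails is then at most $\delta/2$ on $F_j$.

Taking the blocks from right to left, we obtain
$$\mathbb P(\text{every }j\in\mathcal J\text{ fails}\mid\mathcal F_T)\le\prod_{j\in\mathcal J}\big(\mathbb I\{F_j^c\}+\delta/2\big).$$
The labels are at least 4 apart. So successive conditioning on the $\mathcal F_{jL}$ bounds the expectation of this product by $\delta^{|\mathcal J|}$. ∎

*Proof of Theorem 4.* Consider sites $(i,k)$ with $0\le i\le k$, and oriented edges from $(i,k)$ to $(i,k+1)$ and $(i+1,k+1)$. We use the standard contour estimate for dependent oriented percolation (Durrett, 1984, Section 10; Durrett, 1995, Theorem 4.1), in the following form. There is an absolute constant $q_0>0$ such that, if every finite set $\mathcal Z$ of sites is entirely closed with probability at most $q_0^{|\mathcal Z|}$, then with probability at least $1/2$ an infinite path of open sites starts at $(0,0)$.

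Apply Lemma 13 with $\delta=q_0^4$, and take $N$ so large that $L\ge m$. We may assume $T\ge4L$, since otherwise $\tau_{\rm BS}\ge1$ suffices. Let $n$ be the largest integer with $(3n+1)L\le T$.

Associate site $(i,k)$ with block $j=2k+i$ of $(S_k,\tilde S_k)$. Its two successors then correspond to blocks $j+2$ and $j+3$ of $(S_{k+1},\tilde S_{k+1})$. Declare the site closed if $k<n$, its block is occupied, and that block fails in the next iteration. All other sites are open. Note that $(j+4)L\le T$ when $k<n$.

Any finite $\mathcal Z$ has a subset of size at least $|\mathcal Z|/4$ on which $i$ is constant modulo 4. By Lemma 13 and the Markov property, $\mathcal Z$ is entirely closed with probability at most $\delta^{|\mathcal Z|/4}=q_0^{|\mathcal Z|}$.

Block 0 is occupied initially, and occupation propagates along an open path up to level $n$. Hence $\mathbb P(\tau_{\rm BS}>n)\ge1/2$, and $n+1\ge cT/N^{1/3}$. The upper bound on the mean follows from Theorem 3. ∎

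## 7. Coupling time with ancestor sampling

Here we follow the *last* time at which the trajectories agree. The key fact is that its distribution is spread over a range of order $N$.

**Lemma 14.** *The last agreement time $\sigma'$ of the outputs of AS satisfies*
$$\mathbb P(\sigma'=t)\le\frac CN\,\mathbb P(\mathcal C_t\ne\emptyset)\quad(1\le t<T),\qquad\mathbb P(\sigma'=T)\le\frac CN\,\mathbb E|\mathcal C_T|.$$

*Proof.* We first show that for all $s$ and $i$,
$$\mathbb P_s(J_s=i)\vee\mathbb P_s(\tilde J_s=i)\le\epsilon^{-3}/N.\tag{9}$$
Each filter is a Markov chain with respect to the joint filtration, so it is enough to consider a single filter. Given all of its states, its ancestor indices are independent, and $I_{s+1}^{(j)}$ has law proportional to $b_s(X_{s+1}^{(j)})$ for every $j$, including $j=1$. Since $J_{s+1}$ depends only on later indices, (9) follows from (1). The case $s=T$ is immediate, and it gives the bound on $\mathbb P(\sigma'=T)$.

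Let $t<T$ and write $(i,j)=(J_{t+1},\tilde J_{t+1})$. On $\{\sigma'=t\}$ we have $I_{t+1}^{(i)}=\tilde I_{t+1}^{(j)}=k$ for some $k\in\mathcal C_t$. By (9), the case where $i=1$ or $j=1$ contributes at most $C\,\mathbb P(\mathcal C_t\neq\emptyset)/N$.

Suppose that $i,j\ge2$. Then $i\ne j$, as otherwise $i\in\mathcal K_{t+1}$ and the outputs would agree at $t+1$. Moreover, at least one of $i,j$ lies in $\mathcal K_{t+1}$. Indeed, if $i\notin\mathcal K_{t+1}$, then $I_{t+1}^{(i)}=k\ne\tilde I_{t+1}^{(i)}$. For a maximal coupling, this forces the normalised weights to satisfy $w_t^{(k)}>\tilde w_t^{(k)}$. Likewise, $j\notin\mathcal K_{t+1}$ forces the opposite strict inequality.

By symmetry, it remains to treat $i\in\mathcal K_{t+1}$ with $j\ne i$. Let $\mathcal H$ be generated by:

- $\mathcal F_t$ and the set $\mathcal K_{t+1}$;
- the ancestor pairs at time $t+1$ of the labels outside $\mathcal K_{t+1}$;
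- the states at time $t+1$;
- all variables drawn after time $t+1$, including $(J_T,\tilde J_T)$.

The pair $(i,j)$ is $\mathcal H$-measurable. Later draws depend on the past only through the states at time $t+1$. So, given $\mathcal H$, the common ancestors of the labels $l\in\mathcal K_{t+1}$ are independent, with laws proportional to $b_t(X_{t+1}^{(l)})$ restricted to $\mathcal C_t$. These laws have no atom larger than $\epsilon^{-3}/|\mathcal C_t|$. Therefore, on $\{i\in\mathcal K_{t+1},\,j\ne i\}$,
$$\mathbb P\big(I_{t+1}^{(i)}=\tilde I_{t+1}^{(j)}\,\big|\,\mathcal H\big)\le\epsilon^{-3}/|\mathcal C_t|.$$
By (9) and then (2), this case contributes at most
$$C\,\mathbb E\Big[\frac{\mathbb I\{J_{t+1}\in\mathcal K_{t+1}\}}{|\mathcal C_t|};\,\mathcal C_t\ne\emptyset\Big]\le\frac CN\,\mathbb E\Big[\frac{|\mathcal K_{t+1}|}{|\mathcal C_t|};\,\mathcal C_t\ne\emptyset\Big]\le\frac CN\,\mathbb P(\mathcal C_t\ne\emptyset).\qquad∎$$

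*Proof of Theorem 5.* Let $u=\gamma/(4\sqrt N)$, and let the references have last agreement time $\sigma<T$. For $\ell\ge1$, Lemma 12 gives
$$\mathbb P(\mathcal C_{\sigma+\ell}\neq\emptyset)\le1\wedge CNe^{-4u\ell}\le CN^{1/3}e^{-4u\ell/3}.$$
By Lemma 14,
$$\mathbb E[e^{u\sigma'};\sigma'<T]\le1+\frac CNe^{u\sigma}\Big(\sum_{\ell\le0}e^{u\ell}+N^{1/3}\sum_{\ell\ge1}e^{-u\ell/3}\Big)\le1+CN^{-1/6}e^{u\sigma}.$$
For $N\ge N_0$ this is at most $1+e^{u\sigma}/2$. Lemmas 12 and 14 also give $\mathbb P(\sigma'=T)\le Ce^{-u(T-\sigma)}$.

Let $\sigma_k=\sigma(S_k,\tilde S_k)$ and $\nu=\inf\{k:\sigma_k=T\}\le\tau_{\rm AS}$. The numbers $x_k=\mathbb E[e^{u\sigma_k};\nu>k]$ satisfy $x_0=1$ and $x_{k+1}\le1+x_k/2$, so $x_k\le2$. Hence
$$\mathbb P(\nu=k+1)\le Ce^{-uT}x_k\le2Ce^{-uT}.$$
Summing over $k$ proves the bound on $\mathbb P(\tau_{\rm AS}\le n)$, which implies the lower bound on the mean. The upper bound follows from Lemma 17. ∎

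*Proof of Theorem 6.* Fix $N$. For $t\in\mathbb Z$, let $L_t$ be independent uniformly random maps from $\{1{:}N\}$ to itself. Independently, declare each time *clean* with probability $\epsilon^{3N}$.

By (1), the conditional law of the $N$ ancestor pairs at time $t$ dominates $\epsilon^{3N}$ times the law of $(L_t(i),L_t(i))_{i\le N}$. We may therefore construct AS so that $I_t^{(i)}=\tilde I_t^{(i)}=L_t(i)$ for all $i$ at each clean time $t\in\{2{:}T\}$. At other times we use the residual law, with fresh randomness.

Let $\Lambda_t$ be the value of the constant map $L_{t+1}\circ\dots\circ L_s$, where $s$ is the first time after $t$ at which $L_s$ is constant. Then $\Lambda_t$ is uniform, depends only on maps after time $t$, and satisfies $\Lambda_{t-1}=L_t(\Lambda_t)$. By (1) again, we may arrange that $J_T=\tilde J_T=\Lambda_T$ whenever time $T+1$ is clean.

Let $\kappa<T$ and $\kappa'$ be the coupling boundaries of the references and of the outputs. Up to time $\kappa$ the two filters coincide, including their ancestor indices. So $J_t=\tilde J_t$ for some $t\le\kappa$ implies $\kappa'\ge t$.

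Let $s$ be the first time $s\ge\kappa+2$ at which $L_s$ is constant, and let $E$ be the event that the times $(\kappa+1){:}s$ are all clean. On $E$ we have $J_{\kappa+1}=\tilde J_{\kappa+1}=\Lambda_{\kappa+1}$, whether $s\le T$ or $s>T$. Since time $\kappa+1$ is clean, $\kappa'\ge\kappa$. If also $\Lambda_{\kappa+1}\ne1$, the selected particle at time $\kappa+1$ is coupled, and $\kappa'\ge\kappa+1$.

Let $R\ge1$ be the least integer such that time $\kappa-R+1$ is clean and its map is constant. Then always $\kappa'\ge\kappa-R$. The variable $R$ is independent of $E$ and has mean $\epsilon^{-3N}N^{N-1}$. Also $\mathbb P(E^c)\le(1-\epsilon^{3N})(1+N^{N-1})$. Therefore
$$\mathbb E[\kappa'-\kappa]\ge1-\frac1N-\mathbb P(E^c)\,(1+\mathbb ER).$$
As $\epsilon\to1$, the right side tends to $1-1/N\ge1/2$. Choose $\epsilon_*$ so that it is at least $1/3$ for all $N\le N_*$ and $\epsilon\ge\epsilon_*$. The boundary takes values in $\{0{:}T\}$, so optional stopping gives $\mathbb E[\tau_{\rm AS}]\le3T$. ∎

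## Appendix A. Ratio and stability estimates

**Lemma 15.** *Let $(A_1,B_1)$ be constant and $(A_i,B_i)_{i=2:N}$ be i.i.d., with $0\le A_i\le B_i$ and $B_i\in[\epsilon^2,\epsilon^{-1}]$ for all $i$. Put $q=\mathbb EA_2/\mathbb EB_2$ and $R=\sum_iA_i/\sum_iB_i$. Then*
$$|\mathbb ER-q|\le\frac{C(q+A_1)}N,\qquad\mathbb E[(R-q)^2]\le\frac{Cq(1-q)}N+\frac{C(q+A_1)}{N^2}.$$

*Proof.* Let $Z_i=A_i-qB_i$, so that $R-q=\sum_iZ_i/\sum_iB_i$. We have $|Z_1|\le C(q+A_1)$. For $i\ge2$, $Z_i$ is centred and $|Z_i|\le(1-q)A_i+q(B_i-A_i)$. So $\mathbb E|Z_i|$ and $\mathbb EZ_i^2$ are at most $Cq(1-q)$. Since $\sum_iB_i\ge\epsilon^2N$, the second bound follows.

For the first bound, independence gives, for $i\ge2$,
$$\Big|\mathbb E\frac{Z_i}{\sum_jB_j}\Big|=\Big|\mathbb E\Big[Z_i\Big(\frac1{\sum_jB_j}-\frac1{\sum_{j\ne i}B_j}\Big)\Big]\Big|\le\frac{Cq}{N^2}.$$
Sum over $i\ge 2$ and add the term $i=1$. ∎

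Let $\mu_1=M_1$ and $\mu_s=\xi_{s-1}Q_s/W_{s-1}$ for $s\ge2$. This is the conditional law of a non-reference particle at time $s$. The local sampling errors are $e_s=\xi_s-N\mu_s$ and $\tilde e_s=\tilde\xi_s-N\tilde\mu_s$.

**Lemma 16.** *For each $t$ there are $\mathcal F_{s-1}$-measurable functions $g_s$ and $k_s$, $s=1{:}t$, bounded by one in absolute value, such that*
$$D_t\le C\sum_{s=1}^tr^{t-s}\Big\{|e_s(g_s)-\tilde e_s(g_s)|+\frac{U_{s-1}+U_s}N\big(|\tilde e_s(g_s)|+|\tilde e_s(k_s)|\big)\Big\}.$$

*Proof.* Let $Q_{s,t}=Q_{s+1}\cdots Q_t$, with $Q_{t,t}$ the identity. Put
$$k_s=\frac{Q_{s,t}1}{\|Q_{s,t}1\|_\infty}\in[\epsilon^3,1],\qquad\varphi_s=\frac{Q_{s,t}G_t}{Q_{s,t}1},\qquad\Phi_s(\nu)=\frac{\nu(k_s\varphi_s)}{\nu(k_s)}.$$
The function $\varphi_s$ is obtained from $\varphi_{s+1}$ by applying the Markov kernel proportional to $M_{s+1}(x,y)k_{s+1}(y)\lambda(\mathrm dy)$. This kernel has a Doeblin minorisation of mass $\epsilon^2$. Hence $\varphi_s$ has oscillation at most $r^{t-s}$.

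We have $\Phi_t(\xi_t)=W_t/N$, $\Phi_s(\mu_s)=\Phi_{s-1}(\xi_{s-1})$ for $s\ge2$, and $\mu_1=\tilde\mu_1$. With $a_s=\Phi_s(\mu_s)$ and $\tilde a_s=\Phi_s(\tilde\mu_s)$, it follows that
$$\frac{W_t-\tilde W_t}N=\sum_{s=1}^t\Big[\big(\Phi_s(\xi_s)-a_s\big)-\big(\Phi_s(\tilde\xi_s)-\tilde a_s\big)\Big].$$

Fix $s$, and put $g=k_s(\varphi_s-a_s)$. Then $\mu_s(g)=0$ and $|g|\le r^{t-s}$, and we take $g_s=r^{s-t}g$. The $s$th bracket equals
$$\frac{e_s(g)-\tilde e_s(g)}{\xi_s(k_s)}+\tilde e_s(g)\,\frac{\tilde\xi_s(k_s)-\xi_s(k_s)}{\xi_s(k_s)\,\tilde\xi_s(k_s)}-(a_s-\tilde a_s)\frac{\tilde e_s(k_s)}{\tilde\xi_s(k_s)}.$$
Here $\xi_s(k_s)$ and $\tilde\xi_s(k_s)$ are at least $\epsilon^3N$, and they differ by at most $U_s$. Finally, $a_1=\tilde a_1$, and for $s\ge2$,
$$|a_s-\tilde a_s|=\frac{\big|(\xi_{s-1}-\tilde\xi_{s-1})\big(k_{s-1}(\varphi_{s-1}-\tilde a_s)\big)\big|}{\xi_{s-1}(k_{s-1})}\le\frac{Cr^{t-s}U_{s-1}}N.$$
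Substituting these bounds proves the lemma. ∎

## Appendix B. One-shot coupling probability with ancestor sampling

**Lemma 17.** *For $N\ge N_0$ and any references, the outputs of AS are equal with probability at least $\exp(-CT/\sqrt N)$.*

*Proof.* Define $\mathcal A_1=\{2{:}N\}$ and $\mathcal A_{t+1}=\{i\ge2:I_{t+1}^{(i)}=\tilde I_{t+1}^{(i)}\in\mathcal A_t\}\subset\mathcal C_{t+1}$. Put
$$R_t=\sum_{i\in\mathcal A_t}h_t(X_t^{(i)})\Big/\xi_t(h_t).$$
The outputs are equal if $J_T=\tilde J_T\in\mathcal A_T$, and this event has probability $\mathbb E[\theta_TR_T]$. We have $R_1\ge1-C/N$. As in the derivation of (5), but with $A_1=0$, Lemma 15 gives
$$q_t:=\mathbb E_tR_{t+1}\ge(1-C/N)\,\theta_tR_t.$$

Define a law $\mathbb Q$ for the forward pass as follows. Time 1 is unchanged, and the step from $t$ to $t+1$ has density $R_{t+1}/q_t$ with respect to its law under $\mathbb P$. Since $R_T>0$ implies that all $R_t>0$,
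$$\mathbb E[\theta_TR_T]=\mathbb E_{\mathbb Q}\Big[\theta_TR_1\prod_{t=1}^{T-1}\frac{q_t}{R_t}\Big]\ge\Big(1-\frac CN\Big)^T\exp\Big(-\sum_{t=1}^T\frac{\mathbb E_{\mathbb Q}D_t}{\epsilon N}\Big).$$
The inequality uses Jensen's inequality and $\log(1/\theta_t)\le D_t/(\epsilon N)$.

It remains to show that $\mathbb E_{\mathbb Q}D_t\le C\sqrt N$. For $s\ge2$ we have $R_s/q_{s-1}\le C|\mathcal A_s|/\mathbb E_{s-1}|\mathcal A_s|$. Let $f$ be $\mathcal F_{s-1}$-measurable with $|f|\le1$. By exchangeability,
$$\mathbb E_{\mathbb Q}\big[|e_s(f)|\,\big|\,\mathcal F_{s-1}\big]\le C\,\mathbb E_{s-1}\big[|e_s(f)|\,\big|\,2\in\mathcal A_s\big]\le C\sqrt N,$$
because the conditioning leaves particles $3{:}N$ i.i.d. with law $\mu_s$. The same bound holds for $\tilde e_s$, and also for $s=1$. Lemma 16, together with $U_s\le N$, now gives $\mathbb E_{\mathbb Q}D_t\le C\sqrt N$. ∎
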